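# Exact Security Assessment and Allocation in Positive Networks under Nonnegative Stealthy Attacks Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case disruption that nonnegative stealthy injection attacks cause, over an infinite horizon, in a positive linear network with energy-threshold monitors. Nguyen, Anand, and Teixeira recently expressed this quantity through Katz centralities under a robustness condition, and asked for scalable assessment and optimal monitor selection. We show that, in general, neither task has an exact algorithmic solution. We construct one strongly connected network with rational data, many attack nodes, and many monitors, in which only the performance weights vary. On this network, (i) it is undecidable whether the disruption exceeds a fixed level, and whether it equals its Katz value; (ii) the disruption is not a semialgebraic function of the weights; and (iii) no algorithm finds an optimal monitor set, although one of two known sets is always optimal. These results rest on an exact embedding of quadratic state inequalities for stable linear systems with nonnegative inputs into positive networks. When the network is part of the input, we also prove that approximating the disruption within any constant factor is NP-hard.

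## I. Introduction

Positive networks describe the flow of water, traffic, and other nonnegative quantities. They are attractive for large-scale security analysis because positivity often turns a dynamic question into a static one, as in the Kalman–Yakubovich–Popov lemma for positive systems [5]. It is natural to hope that this also holds for the damage an attacker can cause without raising an alarm.

That damage is measured by the output-to-output gain [2]. For attacks of arbitrary sign, it can be evaluated by a semi-definite program (SDP), and monitors can be placed by a mixed-integer SDP [3]. For nonnegative attacks, Nguyen, Anand, and Teixeira [1] obtained an SDP upper bound. Under a robustness condition, they showed that the bound is exact and reduces to a small program in Katz centralities. Anand and Teixeira [4] subsequently gave an exact linear program for linear costs, while their result for nonnegative attacks with quadratic costs is again an upper bound. Exact computation is also listed as unresolved for the related $\mathcal L_{2+}$ induced norm [6].

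The robustness condition of [1] implies that the monitors exclude no attack (Remark 1). It therefore leaves open the case in which monitoring has an effect. We treat that case in the model of [1] and make the following contributions.

- A quadratic state inequality for any stable rational linear system with nonnegative inputs can be realized exactly as a security question about a positive network (Theorem 1).
- On one fixed network with variable performance weights, it is undecidable whether the disruption exceeds a given level, and whether the Katz formula is correct (Theorem 2). Hence no checkable necessary and sufficient condition can replace the robustness condition in general. We give such a condition when a constant attack using every attack node attains the Katz value (Proposition 1).
- On general networks, approximating the disruption within any constant factor is NP-hard (Theorem 3).
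- On the fixed network, no algorithm selects an optimal monitor set (Theorem 4).

Undecidability is known for switched and hybrid systems [7], including positive switched systems in continuous time [8], and for linear reachability with nonconvex input sets [9]. Here the dynamics are linear, time-invariant, stable, and positive, and the input set is an orthant. The static analogue of our question, matrix copositivity, is co-NP-complete [10] and thus decidable.

Several of our tools are borrowed. The encoding of integers by sines is due to Richardson [11], and the constant $\pi$ was removed from it by Laczkovich [12]. Invariant polyhedra are the standard tool of positive realization [13]. Convexification by time shifts comes from Megretski and Treil [14]. Theorem 3 uses the observation that the disruption can express the relaxation $\mathrm{val}_+$ of Dinur and Steurer [15], and adapts their rounding argument.

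Section II states the model and the problems. Section III treats security assessment, Section IV treats security allocation, and Section V concludes. The longer proofs are in the appendices.

**Notation:** $|\cdot|$ is the Euclidean norm of a vector or the size of a set. For signals, $\|\cdot\|$ is the $\mathcal L_2$ norm, and for matrices it is the spectral norm. $\mathcal L_{2+}$ is the set of entrywise nonnegative signals in $\mathcal L_2[0,\infty)$. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. Symbols introduced in an appendix are local to it.

## II. Problem Formulation

### A. Positive networks under attacks

Consider a digraph on $N$ nodes. Its adjacency matrix $A\ge0$ has zero diagonal, and $A_{ij}>0$ denotes an edge from $j$ to $i$. With self-loop gains $\Theta=\mathrm{diag}(\theta_i)$, put $D_{\rm in}=\mathrm{diag}(A\mathbf 1)+\Theta$ and $L=D_{\rm in}-A$.

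An adversary adds nonnegative signals to the values broadcast by a set $\mathcal A$ of $\alpha$ nodes. If $E_{\mathcal A}$ has the columns $e_a$, $a\in\mathcal A$, then
$$\dot x=-Lx+AE_{\mathcal A}\zeta,\qquad x(0)=0.\tag{1}$$
The state is nonnegative whenever $\zeta$ is. Each node has a performance weight $w_i$ and an alarm threshold $\delta_i$, and $W=\mathrm{diag}(w_i)$. All networks in this paper meet the standing assumptions of [1].

**Assumption 1.** The digraph is strongly connected, $AE_{\mathcal A}$ has full column rank, and all $\theta_i$, $w_i$, $\delta_i$ are positive. ◁

The data are called *rational* if $A$, $\Theta$, $w_i^2$, and $\delta_i^2$ are rational.

### B. Adversary model

For a monitor set $\mathcal M$ and an energy parameter $\epsilon\ge0$, the worst-case disruption is
$$Q(\mathcal M)=\sup_{\zeta\in\mathcal L_{2+}}\Big\{\|Wx\|^2:\ \|x_m\|^2\le\delta_m^2\ (m\in\mathcal M),\ \ \epsilon\|\zeta_a\|^2\le1\ (a\in\mathcal A)\Big\}.\tag{2}$$
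Allowing locally square-integrable nonnegative attacks gives the same value, by truncation and monotone convergence.

**Problem 1 (Exact assessment).** Given rational data, $\mathcal M$, and a rational level $q$, decide whether $Q(\mathcal M)\le q$. ◁

### C. Defender model

**Problem 2 (Optimal selection).** Given rational data and a budget $\beta$, find a set $\mathcal M$ that minimizes $Q(\mathcal M)$ subject to $|\mathcal M|\le\beta$. ◁

These correspond to Problems 1 and 2 of [1], with no requirement of efficiency.

### D. The Katz value

The static gain of (1) is the Katz-type matrix
$$K=L^{-1}AE_{\mathcal A}=\sum_{j\ge1}(D_{\rm in}^{-1}A)^jE_{\mathcal A}.$$
The *Katz value*, denoted $\Gamma(\text{non-}P)$ in [1], is
$$\Gamma(\mathcal M)=\inf_{\gamma,\psi\ge0}\Big\{\sum_{m\in\mathcal M}\gamma_m\delta_m^2+\mathbf 1^\top\psi:\ K^\top\Big(W^2-\sum_{m\in\mathcal M}\gamma_me_me_m^\top\Big)K\preceq\epsilon\,\mathrm{diag}(\psi)\Big\}.\tag{3}$$

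**Problem 3 (Validity of the Katz formula).** Given rational data and $\mathcal M$, decide whether $Q(\mathcal M)=\Gamma(\mathcal M)$. ◁

**Remark 1.** Theorem 1 of [1] gives this equality when $Q(\emptyset)\le\min_iw_i^2\,\min_{m\in\mathcal M}\delta_m^2$. In that case every attack within the energy bounds satisfies $w_m^2\|x_m\|^2\le Q(\emptyset)\le w_m^2\delta_m^2$. All such attacks are therefore stealthy, and $Q(\mathcal M)=Q(\emptyset)$. ◁

## III. Limits of Security Assessment

We first show how much a monitored positive network can express. We then answer Problems 1 and 3, identify a decidable case, and consider approximation.

### A. An exact embedding into positive networks

Define the energy vector of an attack $\zeta$, and its static counterpart for $v\in\mathbb R^\alpha$, by
$$\mathsf e(\zeta)=\big((\|x_i\|^2)_i,(\|\zeta_a\|^2)_a\big),\qquad \mathsf s(v)=\big(((Kv)_i^2)_i,(v_a^2)_a\big).$$
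The objective and constraints of (2) are linear in $\mathsf e(\zeta)$. We can thus speak of the *value* and *feasibility* of any vector in $\mathbb R^{N+\alpha}$.

**Lemma 1 (Time sharing).** The closure $\mathcal E$ of $\{\mathsf e(\zeta):\zeta\in\mathcal L_{2+}\}$ is a convex cone containing $\mathsf s(v)$ for all $v\ge0$. Moreover, $Q(\mathcal M)$ is the supremum of the values of the feasible points of $\mathcal E$. ◁

*Proof.* Scaling shows that $\mathcal E$ is a cone. As $T\to\infty$,
$$\mathsf e\big(\zeta+\zeta'(\cdot-T)\big)\to\mathsf e(\zeta)+\mathsf e(\zeta'),\qquad \mathsf e\big(T^{-1/2}v1_{[0,T]}\big)\to\mathsf s(v).$$
This proves the first assertion. A feasible point multiplied by $1-\tau$, with $0<\tau<1$, is strictly feasible. It is therefore a limit of energy vectors of feasible attacks. ∎

**Definition 1.** Let $F$ be Hurwitz and $S$ symmetric, and put
$$J(u)=\int_0^\infty z^\top Sz\,dt,\qquad \dot z=Fz+Gu,\quad z(0)=0.$$
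The triple $(F,G,S)$ is *copositive* if $J(u)\ge0$ for all $u\in\mathcal L_{2+}$. It is *statically semidefinite* if $(F^{-1}G)^\top S(F^{-1}G)\succeq0$. ◁

No sign pattern is imposed on $F$, $G$, or $S$. The next theorem embeds two triples at once, as Section IV will require.

**Theorem 1 (Embedding).** Let $(F_1,G_1)$ and $(F_2,G_2)$ be rational, with $F_1,F_2$ Hurwitz. There exist

- a rational network with an attack set and alarm thresholds,
- a rational $q>0$ and three distinct monitor sets $\mathcal M_0,\mathcal M_1,\mathcal M_2$ of a common size $\beta$,
- an affine map $(S_1,S_2)\mapsto W^2$ with rational coefficients,

such that Assumption 1 and the following statements hold whenever $\|S_1\|,\|S_2\|\le1$ and $\epsilon\in[0,1]$.

(a) $Q(\mathcal M)\ge q$ for every $\mathcal M$. The inequality is strict if $|\mathcal M|\le\beta$ and $\mathcal M\notin\{\mathcal M_0,\mathcal M_1,\mathcal M_2\}$.

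(b) For $j=1,2$, $Q(\mathcal M_j)=q$ if and only if $(F_j,G_j,S_j)$ is copositive. Also, $Q(\mathcal M_0)=q$ if and only if both triples are copositive.

(c) If both triples are statically semidefinite, then $\Gamma(\mathcal M_0)=q$. ◁

*Proof.* See Appendix A. ∎

In this network, each node carries a slow positive signal plus a signed combination of the embedded states. The slow signal cancels between the monitors and the objective. Additional attack nodes let the adversary bring every monitor exactly to its threshold.

### B. Undecidability of the worst-case disruption

**Lemma 2 (Encoding by attack times).** Let $R\subseteq\mathbb N$ be recursively enumerable. There are rational $F,G$, with $F$ Hurwitz, and a symmetric matrix $S(k)$ with entries in $\mathbb Q(k)$, with the following properties. For all real $k$, $\|S(k)\|\le1$. For $k\in\mathbb N$, the triple $(F,G,S(k))$ is statically semidefinite, and it is copositive if and only if $k\notin R$. ◁

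*Proof.* See Appendix B. ∎

Fix a standard numbering of programs. Let $R_1$ be the set of $k$ such that program $k$ halts on input $k$ with output zero. Define $R_2$ likewise with nonzero output. Both sets are recursively enumerable, and their union $\mathcal H$ is the undecidable halting set.

Apply Lemma 2 to $R_1$ and $R_2$, and then apply Theorem 1. This gives a fixed network $\mathcal N_\star$, with fixed attack nodes and thresholds, and weights $W^2(k)$ that are rational functions of $k$. Write $Q_k$ and $\Gamma_k$ for the resulting values of (2) and (3).

**Theorem 2 (Undecidable assessment).** Fix any $\epsilon\in[0,1]$. On $\mathcal N_\star$, for every $k\in\mathbb N$,
$$\Gamma_k(\mathcal M_0)=q,\qquad Q_k(\mathcal M_0)=q\ \text{ if }k\notin\mathcal H,\qquad Q_k(\mathcal M_0)>q\ \text{ if }k\in\mathcal H.$$
Problems 1 and 3 are therefore undecidable, even when $W^2$ is the only input. Moreover, $Q(\mathcal M_0)$ is not a semialgebraic function of $W^2$. ◁

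*Proof.* The displayed statements follow from Theorem 1 and Lemma 2. Since $W^2(k)$ is computable, an algorithm for either problem would decide $\mathcal H$.

If $Q(\mathcal M_0)$ were semialgebraic, then $\{k\in\mathbb R:Q_k(\mathcal M_0)>q\}$ would be a finite union of points and intervals. Its intersection $\mathcal H$ with $\mathbb N$ would be finite or cofinite, and hence decidable. ∎

**Remark 2.** By Tarski's quantifier elimination [16], a finite-dimensional program described semialgebraically in $W^2$ has a semialgebraic optimal value. Thus no such semi-definite, copositive, or sum-of-squares program of fixed size equals $Q(\mathcal M_0)$ on $\mathcal N_\star$, even with binary variables. Nor can an algorithm construct an exact rational program of these types separately for each $W^2$, since its value could then be compared with $q$. ◁

Lemma 2 also applies to the norm $\|\mathbf G\|_{2+}=\sup\{\|\mathbf Gu\|:u\in\mathcal L_{2+},\ \|u\|=1\}$ studied in [6].

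**Corollary 1.** For stable continuous-time systems $\mathbf G$ with rational state-space matrices, several inputs, and direct feedthrough, it is undecidable whether $\|\mathbf G\|_{2+}\le1$. ◁

*Proof.* Take the triple of Lemma 2 for $R=\mathcal H$, and solve $F^\top P+PF=-I$. Integrating the derivative of $z^\top Pz$ gives $2\langle u,G^\top Pz\rangle=\|z\|^2$. For small rational $\tau>0$, the matrix
$$\tau I-\tau^2PGG^\top P-\tfrac\tau2S(k)$$
is positive definite. Rational diagonalization and the four-square theorem compute a rational $C$ for which it equals $C^\top C$. The system $\mathbf Gu=(u-\tau G^\top Pz,\ Cz)$ then satisfies $\|u\|^2-\|\mathbf Gu\|^2=\frac\tau2J(u)$. ∎

### C. A decidable case

The constant attacks that attain the Katz value on $\mathcal N_\star$ leave some attack nodes idle. The next result explains why. Let $\tilde Q$ be the value of (2) over all $\zeta\in\mathcal L_2$, without sign constraints.

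**Proposition 1.** Suppose that $\mathsf s(v)$ is feasible and has value $\Gamma(\mathcal M)$ for some $v$ with strictly positive entries. Then $Q(\mathcal M)=\Gamma(\mathcal M)$ if and only if $\tilde Q(\mathcal M)=\Gamma(\mathcal M)$. ◁

*Proof.* Lemma 1 gives $\Gamma\le Q\le\tilde Q$, which proves one direction. Suppose $\tilde Q>\Gamma$. By scaling and density, some bounded feasible signed attack $\zeta'$, supported in an interval $[0,T]$, has value above $\Gamma$. For small $\tau>0$ independent of $n$, the attack
$$\sqrt{\tfrac{1-\tau}{nT}}\;v1_{[0,nT]}+\sqrt{\tfrac\tau n}\,\sum_{j=0}^{n-1}\pm\,\zeta'(\cdot-jT)$$
is nonnegative for every choice of signs. Averaging its energy vector over the signs removes all cross terms. Letting $n\to\infty$ gives $(1-\tau)\mathsf s(v)+\tau\mathsf e(\zeta')\in\mathcal E$. This point is feasible and has value above $\Gamma$. ∎

The hypothesis holds whenever $\alpha=1$ and $\Gamma<\infty$: take the largest feasible $v$. By the lossless S-procedure [14], $\tilde Q$ is the value of (3) with its constraint imposed on $(\mathrm i\omega I+L)^{-1}AE_{\mathcal A}$ for all real $\omega$, using conjugate transposes. For rational data and rational $\epsilon$, the criterion is therefore decidable by [16].

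### D. Hardness of approximation

The excess $Q_k-q$ in Theorem 2 may be extremely small. Coarse estimates meet a different obstacle.

**Theorem 3 (Inapproximability).** Fix $\epsilon\in[0,1]$ and $\rho>1$. Given rational data and a monitor set with $Q(\mathcal M)<\infty$, it is NP-hard to distinguish $Q(\mathcal M)\ge1/4$ from $Q(\mathcal M)\le1/(4\rho)$. ◁

*Proof.* See Appendix C. ∎

Unless P = NP, no centrality measure or relaxation computable in polynomial time estimates the disruption within a constant factor on all positive networks.

## IV. Limits of Security Allocation

A defender might hope to select the best monitors without evaluating them, since there are only finitely many choices. This is also impossible in general.

**Theorem 4 (Uncomputable allocation).** Fix any $\epsilon\in[0,1]$, and consider Problem 2 on $\mathcal N_\star$ with budget $\beta$ and weights $W^2(k)$, $k\in\mathbb N$. The optimal value is always $q$, and at least one of $\mathcal M_1,\mathcal M_2$ is optimal. Nevertheless, no algorithm returns an optimal monitor set for every $k$. ◁

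*Proof.* Since $R_1$ and $R_2$ are disjoint, at least one embedded triple is copositive. Theorem 1(a) and (b) give the first assertion. They also show that the unique optimum is $\mathcal M_2$ for $k\in R_1$ and $\mathcal M_1$ for $k\in R_2$.

Suppose that a selection algorithm exists. Consider the program that runs it on $W^2(k)$, outputs $1$ if the result is $\mathcal M_2$, and outputs $0$ otherwise. This program always halts, so its index $k_0$ lies in $R_1\cup R_2$. On input $k_0$, it outputs $1$ if $k_0\in R_1$ and $0$ if $k_0\in R_2$. Both cases contradict the definitions of these sets. ∎

**Remark 3.** The same conclusion holds for robust selection against a given list of attack sets, because the list may have one member. There is no conflict with the exact method of [3], which concerns attacks of arbitrary sign. ◁

## V. Conclusion

Once monitors constrain a nonnegative attack, positivity of the network no longer makes quadratic security analysis static. On a single fixed network, exact assessment, validity of the Katz formula, and optimal monitor selection all lack algorithmic solutions. On general networks, constant-factor assessment is NP-hard. Exact methods must therefore restrict the instances, as Proposition 1 does, or change the metric, as the linear costs of [4] do.

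Our fixed network is large and the horizon is infinite. We have not determined the smallest numbers of attack nodes and monitors for which undecidability holds.

## Appendix A. Proof of Theorem 1

**a) Signals carried by the nodes.** Let $G_j$ have size $n_j\times m_j$. Partition the attack as $\zeta=(u^1,u^2,v)$, where $v$ has $\chi$ entries. Put $\alpha=m_1+m_2+\chi$ and $n=n_1+n_2+\alpha$. Choose $\chi$ so large that $\chi(\chi+1)/2\ge n+1$.

Let $F=\mathrm{diag}(F_1,F_2,-I_\alpha)$. Since $F$ is Hurwitz, there are rationals $\kappa>1$ and $\theta>0$ such that $F+\kappa I$ has spectral radius below $\kappa-3\theta$. Put
$$\Lambda=(F+\kappa I)^\top/(\kappa-3\theta),\qquad \ell_*=(0,0,\mathbf 1)\in\mathbb R^n.$$
On the last block, $\Lambda$ is a scalar in $(0,1)$. Choose $p\ge1$ such that every column of $\Lambda^p$ has 1-norm at most one. The polytope
$$U=\mathrm{conv}\{\pm\ell_*,\ \pm\Lambda^je_i:\ 0\le j<p,\ 1\le i\le n\}$$
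contains the unit 1-norm ball and satisfies $\Lambda U\subseteq U$.

Let $\varrho=\theta/(4\alpha)$. For a rational $\varrho'>0$, define $r$ and $z=(z^1,z^2,g)$, with zero initial values, by
$$\dot r=-\theta r+\varrho\mathbf 1^\top\zeta,\qquad \dot z^j=F_jz^j+\varrho'G_ju^j,\qquad \dot g=-g+\varrho\zeta.$$
For a *label* $\ell=(\ell^1,\ell^2,\ell^g)\in U$, put $\xi_\ell=r+\ell^\top z$. Differentiation gives
$$\dot\xi_\ell=-\kappa\xi_\ell+(\kappa-3\theta)\xi_{\Lambda\ell}+2\theta r+b(\ell)^\top\zeta,\tag{4}$$
where
$$b(\ell)=\varrho(\mathbf 1+\ell^g)+\varrho'(G_1^\top\ell^1,\ G_2^\top\ell^2,\ 0).$$
Each generator of $U$ either has $\ell^g=0$, or lies in the last block with entries in $[-1,1]$. We can therefore fix $\varrho'$ so small that $b(\ell)\in[0,2\varrho]^\alpha$ throughout $U$. In particular, $\bar b(\ell):=\mathbf 1^\top b(\ell)\le\theta/2$. Note also that $b(-\ell_*)=0$ and $b(\ell_*)=2\varrho\mathbf 1$.

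**b) The network.** Let $\mathcal P=-\mathcal P$ be any finite set of rational points of $U$ containing its generators. Take one *ordinary* node for each label in $\mathcal P$. Add $\alpha$ attack nodes, each with label $-\ell_*$. Write $\ell(i)$ for the label of node $i$.

For a node $i$ with label $\ell$, choose rational convex coefficients with $\Lambda\ell=\sum_{\ell'\in\mathcal P}\pi_{\ell'}\ell'$. For attack nodes $a$ and ordinary nodes $\ell'$, set
$$A_{ia}=b_a(\ell),\qquad A_{i\ell'}=(\kappa-3\theta)\pi_{\ell'}+\bar b(\ell)1_{\{\ell'=\ell_*\}}+\frac{2\theta-2\bar b(\ell)}{|\mathcal P|}.$$
The mean of $\xi_{\ell'}$ over $\mathcal P$ is $r$, and $\xi_{\ell_*}+\xi_{-\ell_*}=2r$. Hence
$$\sum_jA_{ij}=\kappa-\theta,\qquad \sum_jA_{ij}\xi_{\ell(j)}=(\kappa-3\theta)\xi_{\Lambda\ell}+2\theta r.$$
With $\Theta=\theta I$, comparison with (4) shows that the solution of (1) is $x_i=\xi_{\ell(i)}$, for attacks of any sign.

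Now delete the diagonal of $A$. This leaves $L$ unchanged. It also leaves $AE_{\mathcal A}$ unchanged, since $b(-\ell_*)=0$.

Each ordinary node has an edge to every other node, and each attack node has an edge to $\ell_*$. The digraph is thus strongly connected. The rows $b(e_i)^\top$ and $b(-e_i)^\top$ of $AE_{\mathcal A}$, for $e_i$ in the last block, have differences spanning $\mathbb R^\alpha$. This gives full column rank.

**c) The monitors.** Under a constant attack $(0,0,v)$, the steady state has $z^1=z^2=0$ and
$$\xi_\ell=\lambda(\ell)^\top v,\qquad \lambda(\ell)=\varrho(\mathbf 1/\theta+\ell^v),$$
where $\ell^v$ consists of the last $\chi$ entries of $\ell$. Write $\hat\ell=(1,\ell)$. Choose rational labels $\ell_0,\dots,\ell_n$ in the interior of $U$ such that

1. the matrix $V=[\hat\ell_0\ \cdots\ \hat\ell_n]$ is invertible;
2. the $n+1$ quadratic forms $v\mapsto(\lambda(\ell_m)^\top v)^2$ are linearly independent.

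This is possible because each condition fails only on a proper algebraic set. For the second condition, $\lambda$ maps onto $\mathbb R^\chi$, and squares of linear forms span a space of dimension $\chi(\chi+1)/2\ge n+1$.

Let $o^j\ge0$ be the sum of the entries of $g$ driven by $u^j$. For $j=1,2$, let $\ell_0^{(j)}$ be the label of the signal $\xi_{\ell_0}+\varsigma o^{3-j}$. Fix a small rational $\varsigma>0$ so that these labels lie in $U$ and differ from $\ell_1,\dots,\ell_n$. Put $\ell_0^{(0)}=\ell_0$, include all these labels in $\mathcal P$, and define sets of ordinary nodes
$$\mathcal M_j=\{\ell_0^{(j)},\ell_1,\dots,\ell_n\},\qquad j=0,1,2,\qquad\beta=n+1.$$

**d) The performance weights.** For every small symmetric matrix $X$,
$$VV^\top+X=V'V'^\top,\qquad V'=V(I+V^{-1}XV^{-\top})^{1/2}.$$
Since $V'$ is close to $V$, each of its columns is a positive multiple of some $\hat\ell$ with $\ell$ in the interior of $U$. Apply this to the vertices of a small full-dimensional simplex centered at $VV^\top$. Approximate the finitely many resulting labels by rational ones, and include these and their negatives in $\mathcal P$. The network is now fixed.

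By construction, $VV^\top$ is interior to the cone generated by the matrices $\hat\ell(i)\hat\ell(i)^\top$. These matrices therefore span the symmetric matrices. Subtracting a small multiple of their sum shows that $VV^\top$ is a combination of all of them with positive coefficients $\omega_i$. The coefficients can be taken rational, because they solve a rational linear system.

We thus have a rational linear map $(S_1,S_2)\mapsto(d_i)_i$ and the following identities of quadratic forms in $(r,z)$:
$$\sum_i\omega_ix_i^2=\sum_{m\in\mathcal M_0}x_m^2,\qquad \sum_id_ix_i^2=\varrho'^{-2}\sum_{j=1}^2(z^j)^\top S_jz^j.$$
Set $w_i^2=\omega_i-\eta d_i$, with $\eta>0$ rational and small enough that all weights are positive for $\|S_j\|\le1$. Then, pointwise,
$$\sum_{m\in\mathcal M_0}x_m^2-|Wx|^2=\eta\varrho'^{-2}\sum_{j=1}^2(z^j)^\top S_jz^j.\tag{5}$$

Let $\Delta_j(\zeta)=\sum_{m\in\mathcal M_j}\|x_m\|^2-\|Wx\|^2$, and let $J_j$ be the functional of the $j$th triple. Integrating (5) gives
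$$\Delta_0=\eta(J_1+J_2),\qquad \Delta_j=\Delta_0+2\varsigma\langle x_{\ell_0},o^{3-j}\rangle+\varsigma^2\|o^{3-j}\|^2\quad(j=1,2).$$
The matrix $(s+1)(sI-F_j)^{-1}G_j$ is bounded on the imaginary axis, and $g\ge0$ for nonnegative attacks. Hence $|J_j|\le C\|o^j\|^2$ on $\mathcal L_{2+}$, with $C$ independent of $S_j$. Decrease $\eta$ so that $\eta C\le\varsigma^2$.

Since $x_{\ell_0}\ge0$, we obtain $\Delta_j\ge\eta J_j$ for $j=1,2$, with equality when $u^{3-j}=0$. Thus $\Delta_j\ge0$ on $\mathcal L_{2+}$ exactly when the $j$th triple is copositive. Likewise, $\Delta_0\ge0$ on $\mathcal L_{2+}$ exactly when both are.

**e) The thresholds.** Linearly independent polynomials remain independent as functions on $\mathbb Q_{\ge0}^\chi$. We can therefore choose nonnegative rational $v_0,\dots,v_n$ such that
$$Y=\big[(\lambda(\ell_m)^\top v_h)^2\big]_{m,h=0}^n$$
is invertible. Scale them so that $\sum_h|v_h|^2\le1/2$. For $y\ge0$, put
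$$\mathsf s[y]=\sum_hy_h\,\mathsf s\big((0,0,v_h)\big)\in\mathcal E.$$

Call the three nodes $\ell_0^{(j)}$ *class* $0$, and call the node $\ell_m$ *class* $m$ for $m\ge1$. At $\mathsf s[y]$, every node of class $m$ has energy $(Yy)_m$. By (5), the value of $\mathsf s[y]$ is $\mathbf 1^\top Yy$.

For a node of class $m$, set $\delta_i^2=(Y\mathbf 1)_m$, which is positive. For every other node, let $\delta_i^2$ be one plus its energy at $\mathsf s[\mathbf 1]$. Put $q=\mathbf 1^\top Y\mathbf 1$.

**f) The three statements.** The point $\mathsf s[\mathbf 1]$ is feasible for every monitor set, so $Q\ge q$. Any set of at most $n+1$ nodes other than $\mathcal M_0,\mathcal M_1,\mathcal M_2$ misses some class $m$. For small $\tau>0$, the point $\mathsf s[\mathbf 1+\tau Y^{-1}e_m]$ is feasible for that set and has value $q+\tau$. This proves (a).

If $\Delta_j\ge0$ on $\mathcal L_{2+}$, then $Q(\mathcal M_j)\le\sum_{m\in\mathcal M_j}\delta_m^2=q$. Otherwise, choose $\zeta\in\mathcal L_{2+}$ with $\Delta_j(\zeta)<0$. Let $\mu\in\mathbb R^{n+1}$ list its energies at $\mathcal M_j$. For small $\tau>0$, the point
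$$\tau\mathsf e(\zeta)+\mathsf s[\mathbf 1-\tau Y^{-1}\mu]$$
lies in $\mathcal E$, meets the thresholds of $\mathcal M_j$ with equality, and has attack energies below one. Its value is $q-\tau\Delta_j(\zeta)>q$. This proves (b).

Finally, (5) holds at the steady state of every constant signed attack. If both triples are statically semidefinite, then $\gamma=\mathbf 1$, $\psi=0$ is feasible in (3), so $\Gamma(\mathcal M_0)\le q$. Conversely, evaluate the constraint of (3) on each $(0,0,v_h)$ and sum over $h$. Since $\epsilon\le1$, every feasible pair satisfies $q\le\sum_m\gamma_m\delta_m^2+\mathbf 1^\top\psi$. This proves (c). ∎

## Appendix B. Proof of Lemma 2

The unknowns of a Diophantine equation will be encoded in the waiting times between attack pulses.

**a) From $R$ to a sign question.** By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $P(k,a_2,\dots,a_d)$ that has a zero $a\in\mathbb N^{d-1}$ exactly when $k\in R$. Replacing each unknown by a sum of four squares, we may assume that the same equivalence also holds for zeros in $\mathbb Z^{d-1}$.

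For an integer $p\ge\max(1,\deg P)$, define the polynomial map
$$\Psi(t)=\big(t_1^pP(k,t_2/t_1,\dots,t_d/t_1),\ t_1-3\big).$$
Let $B(k,t)$ be an integer polynomial that bounds the norm of the Jacobian of $\Psi$ on $t+[-2,2]^d$. A polynomial $C(1+k^2+|t|^2)^C$ with $C$ large will do. Put
$$f_k(t)=|\Psi(t)|^2-1+3B(k,t)^2\sum_i\sin^2t_i.$$

If $k\in R$ and $a$ is a nonnegative zero of $P$, then $f_k(\pi(1,a))=(\pi-3)^2-1<0$. By continuity, $f_k$ is negative at some point with positive coordinates.

If $k\notin R$, then $|\Psi|\ge3$ on $\pi\mathbb Z^d$. Indeed, either $t_1\ne\pi$ and $|t_1-3|\ge3$, or the first component is a nonzero integer multiple of $\pi^p$. For any $t$, a nearest point $t'$ of this lattice satisfies $|t-t'|^2\le3\sum_i\sin^2t_i$. Hence
$$9\le|\Psi(t')|^2\le2|\Psi(t)|^2+2B^2|t-t'|^2\le2(f_k(t)+1),$$
and $f_k>0$ on $\mathbb R^d$.

Let $\phi(t)\in\mathbb R^n$ list all monomials up to a sufficiently large degree, together with their products with each $\cos2t_i$ and each $\sin2t_i$. Then $\phi(0)$ is an integer vector, and $\partial_i\phi=M_i\phi$ for integer matrices $M_i$. Consequently,
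$$e^{\tau M_i}\phi(t)=\phi(t+\tau e_i)\qquad(\tau\in\mathbb R).\tag{6}$$
We have $f_k=c_0(k)^\top\phi$, where $c_0$ is polynomial over $\mathbb Q$. Put $c=c_0/(1+|c_0|^2)$, so that $|c|\le1$.

**b) A quadratic functional.** Choose an integer $\nu\ge1$ bounding all $\|M_i\|$. Set $M_{d+1}=0$ and
$$Z_i=M_i-2\nu iI,\qquad T_i(\tau)=e^{Z_{i+1}\tau}e^{-Z_i\tau}=e^{-2\nu\tau}e^{M_{i+1}\tau}e^{-M_i\tau}.$$
For $\tau\ge0$,
$$\|e^{Z_i\tau}\|\le e^{-\tau},\qquad\|T_i(\tau)\|\le1,\qquad\|T_i'(\tau)\|\le4\nu.\tag{7}$$

The nonnegative input consists of scalars $u_0,u_*$ and vectors $u_i^\pm,p_i^\pm\in\mathbb R^n$ for $1\le i\le d$. Extend it by zero to negative times. Write $\mu_0=\phi(0)u_0$ and $\mu_i=u_i^+-u_i^-$. For $t\in\mathbb R$, define
$$\begin{aligned}
y_i(t)&=\int_0^\infty e^{Z_i\tau}\mu_{i-1}(t-\tau)\,d\tau &&(1\le i\le d+1),\\
\tilde y_i(t)&=\int_0^\infty e^{Z_i\tau}\mu_i(t-\tau)\,d\tau,\\
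m_{ij}(t)&=\int_0^\infty\tau^je^{-\tau}\,\mathbf 1^\top(u_i^++u_i^-)(t-\tau)\,d\tau &&(j=0,1,2),\\
h_i^\pm(t)&=\int_0^\infty e^{-\tau}p_i^\pm(t+\tau)\,d\tau,\\
\omega(t)&=\int_0^\infty e^{-2\nu(d+1)\tau}u_*(t-\tau)\,d\tau.
\end{aligned}\tag{8}$$
The signals $h_i^\pm$ depend on future inputs; part e) removes this dependence. Put
$$r_i=y_i-\tilde y_i-h_i^++h_i^-,\qquad V_i=m_{i0}m_{i2}-m_{i1}^2,\qquad H=\sum_i\mathbf 1^\top(h_i^++h_i^-).$$
By Cauchy–Schwarz, $V_i\ge0$. Our functional is $\int_{\mathbb R}\sigma\,dt$, where
$$\sigma=2d\sum_{i=1}^d\big(|r_i|^2+16\nu^2V_i\big)+\omega^2+2\omega\,(c^\top y_{d+1}+H).\tag{9}$$
This is a quadratic form in the signals (8), and it is affine in $c$.

**c) If $k\notin R$, then $\sigma\ge0$ pointwise.** Let $\mathcal C$ be the closed convex cone generated by $\phi(\mathbb R^d)$, and let $D$ denote distance to $\mathcal C$. By (6), both $e^{Z_i\tau}$ and $T_i(\tau)$ preserve $\mathcal C$. In particular, $D(y_1)=0$.

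Fix $t$ and $i$. If $m_{i0}>0$, put $\bar\tau=m_{i1}/m_{i0}$. Then
$$y_{i+1}-T_i(\bar\tau)\tilde y_i=\int_0^\infty\big(T_i(\tau)-T_i(\bar\tau)\big)e^{Z_i\tau}\mu_i(t-\tau)\,d\tau.$$
By (7) and Cauchy–Schwarz, the norm of this vector is at most
$$4\nu\int_0^\infty|\tau-\bar\tau|\,e^{-\tau}\,\mathbf 1^\top(u_i^++u_i^-)(t-\tau)\,d\tau\le4\nu\sqrt{V_i}.$$
Since $T_i(\bar\tau)$ is a contraction preserving $\mathcal C$, it follows that
$$D(y_{i+1})\le D(\tilde y_i)+4\nu\sqrt{V_i}\le D(y_i)+|r_i|+\mathbf 1^\top(h_i^++h_i^-)+4\nu\sqrt{V_i}.$$
This also holds if $m_{i0}=0$, because then $y_{i+1}=0$.

Summing gives $D(y_{d+1})\le H+X$, where $X=\sum_i(|r_i|+4\nu\sqrt{V_i})$. The functional $c$ is nonnegative on $\mathcal C$ and has norm at most one. Thus $c^\top y_{d+1}+H\ge-X$. The first term of (9) is at least $X^2$, and $\omega\ge0$. Therefore $\sigma\ge(X-\omega)^2\ge0$.

**d) If $k\in R$, the functional takes a negative value.** Choose $t^*$ with positive entries and $c^\top\phi(t^*)<0$. Define
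$$s_0=1,\quad s_i=s_{i-1}+t_i^*,\qquad a_0=\phi(0),\quad a_i=e^{Z_it_i^*}a_{i-1}.$$
By (6), $a_d$ is a positive multiple of $\phi(t^*)$, so $c^\top a_d<0$.

For the moment, allow finite nonnegative measures as inputs, and write $\boldsymbol\delta_s$ for the unit mass at $s$. Take
$$u_0=\boldsymbol\delta_{s_0},\qquad \mu_i=a_i\boldsymbol\delta_{s_i},\qquad u_*=-(c^\top a_d)\boldsymbol\delta_{s_d},$$
with $u_i^\pm$ the positive and negative parts of $\mu_i$. Then $V_i=0$ and $\omega=-c^\top y_{d+1}$.

The function $g_i=y_i-\tilde y_i$ is piecewise smooth and supported in $[s_{i-1},s_i]$. Let $p_i^\pm$ be the positive and negative parts of the measure $g_i-\dot g_i$. Integration by parts gives $h_i^+-h_i^-=g_i$ almost everywhere, so $r_i=0$. Moreover, $H$ vanishes after $s_d$, while $\omega$ vanishes before $s_d$. Hence $\int\sigma\,dt=-\|\omega\|^2<0$.

Convolve all inputs with a smooth nonnegative approximate identity of small support. The signals (8) converge in $\mathcal L_2(\mathbb R)$. The functional is therefore negative for some smooth, compactly supported input in $\mathcal L_{2+}$.

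**e) A stable realization.** The transfer functions in (8) are strictly proper and have rational coefficients. All are stable except $1/(1-s)$, which defines $h_i^\pm$. Multiply every one of them by $(1-s)/(1+s)$. They become stable and remain strictly proper. The multiplier has modulus one on the imaginary axis, so Plancherel's theorem shows that the functional is unchanged.

**f) Static semidefiniteness.** Let $u$ denote the whole input. The zero-frequency form $u^\top\Phi(k)u$ has coefficients bounded in $k$. Choose an integer $\kappa\ge\sup_k\|\Phi(k)\|$. Introduce a further nonnegative input $\bar u$ of the same dimension, and add the term
$$\kappa\,\big\|(s+1)^{-2}(u-s\bar u)\big\|^2.$$
The zero-frequency form becomes $u^\top(\Phi(k)+\kappa I)u\ge0$. The added term is nonnegative, so the conclusion of part c) is preserved.

For the input $u$ of part d), choose $\bar u=(s+\eta)^{-1}u\ge0$ with $\eta>0$. Then $u-s\bar u=\eta\bar u$, and Young's inequality gives $\|\eta\bar u\|^2\le\frac\eta2\|u\|_{\mathcal L_1}^2$. The functional thus remains negative for small $\eta$.

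All filters are stable, strictly proper, and independent of $k$. A joint rational realization gives $F$ and $G$. The corresponding matrix $S(k)$ is affine in $c(k)$, and a fixed positive scaling gives $\|S(k)\|\le1$. ∎

## Appendix C. Proof of Theorem 3

A Label Cover instance consists of a bipartite multigraph $(V,U,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies an edge $e=(v,u)$ if $\pi_e$ sends the label of $v$ to that of $u$. By [18], [19], for each rational $\sigma\in(0,1)$ there is an alphabet for which the following two cases are NP-hard to distinguish: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\sigma$.

**a) The network.** The attack nodes are the pairs $(v,l)\in V\times\Sigma$. The remaining, ordinary nodes receive edges only from attack nodes. Their incoming weights form a matrix $C$ with three kinds of rows.

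- Each attack node has a private copy, which receives weight one from it.
- Each $v\in V$ has a monitor, which receives weight one from every $(v,l)$. These nodes form $\mathcal M$.
- Each $(u,j)\in U\times\Sigma$ has a node. Its weight from $(v,l)$ is the fraction of the edges at $u$ that have endpoint $v$ and satisfy $\pi_e(l)=j$. Zero rows are omitted.

Let $\kappa=|\Sigma|+1$. Give every attack node an edge of weight $1/(2\kappa N)$ from every ordinary node. Choose the self-loop gains so that $D_{\rm in}$ equals $\kappa$ at ordinary nodes and $1$ at attack nodes. These gains are positive, since the row sums of $C$ are at most $|\Sigma|$. The digraph is strongly connected, and the private copies give full column rank.

Set all thresholds to $1/\kappa$. Put $w_{(u,j)}^2=\kappa^2\deg(u)/|E|$, and $w_i^2=\sigma/N$ at all other nodes. The construction takes polynomial time.

The ordinary states equal $Cf/\kappa$, where
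$$\dot f=\kappa(x_{\mathcal A}+\zeta-f),\qquad f(0)=0,\qquad f\ge0.$$
With $F_v=\sum_lf_{(v,l)}$, stealthiness means $\|F_v\|\le1$ for all $v$. Each entry of $Cf$ is bounded by a convex combination of the $F_v$. Hence a stealthy attack has $\|x_i\|\le1$ at ordinary nodes, and then also at attack nodes. Thus $Q(\mathcal M)$ is finite, and the nodes with $w_i^2=\sigma/N$ contribute at most $\sigma$.

**b) Satisfiable instances.** Apply the constant attack equal to $1/2$ on the pairs $(v,l)$ of a satisfying labeling and zero elsewhere. In steady state,
$$f=\zeta+x_{\mathcal A},\qquad 0\le x_a\le\frac{\max f}{2\kappa}\quad(a\in\mathcal A).$$
Therefore $\max f\le1$ and $F_v\le1/2+|\Sigma|/(2\kappa)<1$. The static energy vector is feasible. If $j$ is the label of $u$, then $(Cf)_{(u,j)}\ge1/2$. Lemma 1 gives $Q(\mathcal M)\ge1/4$.

**c) Instances of value at most $\sigma$.** Fix a stealthy attack. Let $p_v(t)$ be the distribution $f_{(v,\cdot)}(t)/F_v(t)$ on $\Sigma$, taken uniform when $F_v(t)=0$.

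Draw $u$ with probability $\deg(u)/|E|$, and draw independent uniform edges $e=(v,u)$ and $e'=(v',u)$ at $u$. Let $a_{ee'}(t)$ be the probability that $\pi_e(l)=\pi_{e'}(l')$ for independent $l\sim p_v(t)$ and $l'\sim p_{v'}(t)$. The contribution of the nodes $(u,j)$ to the objective is
$$\Omega=\mathbb E\int F_vF_{v'}\,a_{ee'}\,dt.$$

We round the attack to a labeling by correlated sampling. Each region
$$\mathcal R_v=\{(t,h):0<h<F_v(t)^2\}$$
has area at most one. Draw a sequence of independent uniform points in the union of these regions. Let $t_v$ be the time coordinate of the first point in $\mathcal R_v$, or $t_v=0$ if that region has area zero. Label $v$ by a sample from $p_v(t_v)$. To label $u$, choose a uniform edge $e'=(v',u)$ and apply $\pi_{e'}$ to a fresh sample from $p_{v'}(t_{v'})$.

If $\mathcal R_v\cup\mathcal R_{v'}$ has positive area, the first point in it is uniform on a set of area at most two. When that point lies in the intersection, $t_v=t_{v'}$. The expected fraction of satisfied edges is at most $\sigma$, so
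$$\tfrac12\,\mathbb E\int\min(F_v,F_{v'})^2\,a_{ee'}\,dt\le\sigma.$$
Write $F_vF_{v'}$ as the product of the maximum and the minimum. Cauchy–Schwarz and $a_{ee'}\le1$ give
$$\Omega\le\Big(\mathbb E\int\max(F_v,F_{v'})^2dt\Big)^{1/2}\Big(\mathbb E\int\min(F_v,F_{v'})^2a_{ee'}\,dt\Big)^{1/2}\le2\sqrt\sigma.$$
Hence $Q(\mathcal M)\le2\sqrt\sigma+\sigma\le3\sqrt\sigma$. Choosing $\sigma\le(12\rho)^{-2}$ completes the proof. ∎
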